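# FadeCut: The Optimal Accuracy of Differentially Private Recursive Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely can a private algorithm follow the greedy bisection of a high-dimensional count tensor? We study this question for the aggregation-error rule of HDPView. We measure accuracy by the *slack*: the number of records by which counts must be perturbed to make every published cut the greedy one.

Consider $d$ binary attributes, polynomially many distinct records, and $(\epsilon,\delta)$-differential privacy with $\delta=d^{-k}$. For $e^{-d}\le\delta\le 1/n$, we prove that the optimal slack is

$$\Theta\!\left(\frac{k}{1+\ln k}\cdot\frac{\ln^2 d}{\epsilon}\right).$$

Thus the product $\log(1/\delta)\log d$, familiar from analyses of private greedy algorithms, is unavoidable for inverse polynomial $\delta$. For smaller $\delta$ it can be improved by a factor of order $1+\ln k$, and by no more. The lower bound hides a random forest of small groups of records. The algorithm, FadeCut, fades out records that have often come close to being cut off.

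## 1 Introduction

HDPView, by Kato et al. [1], builds a private view of a table by bisecting its count tensor recursively. *Random converge* decides whether a block is uniform enough. *Random cut* tries to choose the cut that most reduces the aggregation error (AE). The privacy cost of the first step does not depend on the depth. The second step divides its budget among a fixed number of levels and cuts at random below them.

How accurate can the cuts be if all of them must be good, at every depth? We measure the error in records. A tree has *slack* $\tau$ if each cut becomes the greedy one after the counts are perturbed by at most $\tau$, and each leaf has AE at most $\tau$. Section 4 gives the formal definition.

**Our proposal.** FadeCut tests a candidate cut by reading only its lighter side. For each record it secretly tracks the *exposure*, the total success probability of the tests that have read the record. A record with unusually large exposure gradually loses its weight. In a typical run no weight changes. Fading only controls the rare runs that determine $\delta$, and this permits less noise in every run.

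**Contributions.** First, we prove a lower bound for all private algorithms, which exceeds the packing bound by a factor of up to $\log d$. Second, we give a threshold test that improves on known individual-charging bounds when $\delta$ is small. Third, we use this test in a polynomial-time bisection algorithm that matches the lower bound.

**Preview of result.**

**Theorem 1.** *Fix $c\ge1$. Let $d$ be large, $0<\epsilon\le1$, $d/\epsilon\le n\le d^c$ and $e^{-d}\le\delta\le1/n$. Consider tables of at most $n$ distinct records over $d$ binary attributes. The least slack that an $(\epsilon,\delta)$-DP algorithm can guarantee on every such table, with probability at least $1/2$, is*

$$\Theta\!\left(\frac{\ln(1/\delta)\,\ln d}{\epsilon\,\ln\!\big(e\ln(1/\delta)/\ln d\big)}\right),$$

*with constants depending only on $c$.*

Table 1 compares the orders of magnitude.

*Table 1: Error multiplied by $\epsilon$.*

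| | $\delta=1/\mathrm{poly}(d)$ | $\delta=d^{-\ln d}$ | $\delta=e^{-d^{0.1}}$ |
|---|---|---|---|
| Packing lower bound | $\log d$ | $\log^2 d$ | $d^{0.1}$ |
| Individual charging, per test [7] | $\log^2 d$ | $\log^3 d$ | $d^{0.1}\log d$ |
| **Optimal slack (ours)** | $\log^2 d$ | $\log^3 d/\log\log d$ | $d^{0.1}$ |

## 2 Related Works

**Private partitioning.** PrivTree [2] introduced the stopping rule that random converge adapts, but its cuts are fixed in advance. Lumberjack [3] and BetweenCut [4] find the heavy nodes of a public tree with very weak dependence on its height. Private greedy decision trees choose cuts from the data and divide the budget among levels, as in [5].

**Charging only affected records.** Gupta et al. [6] avoided composition over the steps of greedy set cover by charging each record only until it is covered. Kaplan, Mansour and Stemmer [8] and Cohen and Lyu [7] developed general tools of this kind. Bun and Fang [9] apply the idea to decision lists. This is the closest earlier work, and the idea of escaping depth by individual charging belongs to it.

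For $T$ tests or candidates, the error bounds in these works contain the product $\log(1/\delta)\log T/\epsilon$. For some monotone coverage problems, subsampling removes the factor $\log(1/\delta)$ [10]. Liu and Talwar [11] show that this factor arises for one particular selection procedure. We determine what is necessary for every algorithm that solves our problem.

**Tools we borrow.** Our final release check is propose-test-release [12]. Stable down-weighting of outliers appears in [13, 14], and individual privacy filters appear in [15]. In our setting the filtered quantity is secret and depends on all the other weights.

Our block counts use the binary mechanism [16] along heavy paths, as Bernardini et al. [17] do for a given tree. We add a weighted clock to handle a tree that is still growing. The lower bound builds on packing [18]. Erasing records from one level of a hidden structure is also used, for a different problem, in [19].

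## 3 Preliminaries

### 3.1 Notation

The domain $\Omega$ is a product of $d$ finite ordered sets. It has $D=\sum_i(|dom(a_i)|-1)$ cutting points. A count tensor $X:\Omega\to\{0,\dots,r\}$ holds at most $n$ records. The bounds $n$ and $r$ are public, and $r\le2n$ is a power of two. Distinct records correspond to $r=1$, and $r\ge n$ imposes no restriction. Put $h=1+\log_2r$.

A *block* is a product of ranges. A *cut* divides it into two blocks, its *sides*. A bisection tree has depth at most $D$.

For $A\subseteq\Omega$, let $S_A=\sum_{x\in A}X_x$ and $\mathrm{AE}(A)=\sum_{x\in A}\big|X_x-S_A/|A|\big|$. Give the records in each cell the *ranks* $1,2,\dots$. The *profile* of $A$ counts the records of rank greater than $j$:

$$F_A(j)=\sum_{x\in A}(X_x-j)_+,\qquad j=0,\dots,r-1 .$$

Thus $F_A(0)=S_A$, and $F_A$ lies in $\mathcal P=\{0,\dots,n\}^r$. Distances between profiles are in the maximum norm.

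Extend a nonnegative vector $f$ by $f(j)=0$ for $j\ge r$, interpolate linearly, and put $\mathrm{ae}_A(f)=2f\big(f(0)/|A|\big)$. Deviations above and below a mean have equal sums, so

$$\mathrm{AE}(A)=\mathrm{ae}_A(F_A)\le 2S_A .$$

### 3.2 Differential Privacy

Neighboring tensors differ by one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighbors $X,X'$ and events $E$. We assume $\epsilon\le1$. For tensors that differ by $g$ records, iteration gives

$$\Pr[\mathcal M(X)\in E]\le e^{g\epsilon}\big(\Pr[\mathcal M(X')\in E]+g\delta\big).\tag{1}$$

A discrete Laplace variable $\nu$ has $\Pr[\nu=j]\propto e^{-\alpha|j|}$ on the integers. With $s=e^{-\alpha/2}$, we have $\mathbb Ee^{\alpha\nu/2}=(1+s)^2/(1+s+s^2)\le4/3$. So for $\ell\ge1$, a signed sum $Z$ of at most $\ell$ independent copies satisfies

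$$\Pr[|Z|>4\ell/\alpha]\le2(4/3)^\ell e^{-2\ell}\le e^{-\ell}.\tag{2}$$

## 4 Problem Formulation

### 4.1 Slack

A *score* assigns a number $G_{B,p}(f,g)$ to a block $B$, a cut $p$, and vectors $f,g\in\mathcal P$ that describe its sides $B_L,B_R$. Let $V$ bound the number of values the score takes at any one block. The greedy rule of HDPView maximizes the *AE gain*

$$G_{B,p}(f,g)=\mathrm{ae}_B(f+g)-\mathrm{ae}_{B_L}(f)-\mathrm{ae}_{B_R}(g)$$

at the true profiles. Each term is determined by three integers, so here $V\le D(2n+1)^9$. A score that reads only the two counts has $V\le D(n+1)^2$.

**Definition 1.** A cut $p$ of $B$ is *$\tau$-greedy* if every cut $q$ of $B$ can be assigned vectors $f_q,g_q\in\mathcal P$, within $\tau$ of the profiles of its sides, so that $q=p$ maximizes $G_{B,q}(f_q,g_q)$. A tree has *slack* $\tau$ if all its cuts are $\tau$-greedy and all its leaves have AE at most $\tau$.

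Small slack implies small loss in AE. The interpolated $F_A$ is $|A|$-Lipschitz, so a perturbation by $\tau$ changes $\mathrm{ae}_A$ by at most $4\tau$. The gain therefore changes by at most $16\tau$, and a $\tau$-greedy cut has true gain within $32\tau$ of the best.

### 4.2 Sparse Blocks

**Lemma 1.** *Let $X$ be a 0/1 tensor on $\{0,1\}^d$, and let $|B|\ge2n$. If some cut of $B$ has an empty side, then every $\tau$-greedy cut for the AE gain has a side with at most $4\tau$ records.*

*Proof.* All the means are at most 1, so $\mathrm{ae}_A(f)=2f(0)-2f(0)(f(0)-f(1))/|A|$. Substitution gives

$$\tfrac{|B|}2\,G_{B,p}(f,g)=\big(f(0)-g(0)\big)\big(f(0)-f(1)-g(0)+g(1)\big).\tag{3}$$

Both factors are within $4\tau$ of $\Delta_p=S_{B_L}-S_{B_R}$. The claim is trivial if $S_B\le8\tau$, so assume otherwise. For the cut with an empty side, (3) is at least $(S_B-4\tau)^2$. For $p$ it is at most $(|\Delta_p|+4\tau)^2$. Hence a $\tau$-greedy $p$ has $|\Delta_p|\ge S_B-8\tau$. ∎

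Equation (3) explains why we measure error in records. At the root, the true gains are $\Delta_p^2/2^{d-1}$. For polynomial $n$ they are all exponentially small, so HDPView's first random cut is asymptotically uniform.

For example, take $n$ records with one attribute constant and the others balanced. By Lemma 1, that first cut has slack at least $n/8$ with probability $1-o(1)$.

## 5 Proposed Algorithm

### 5.1 Overview

Let $\beta$ be a failure probability and $C$ a sufficiently large absolute constant. Set

$$\ell=\lceil C\ln(2nDV/\beta)\rceil,\qquad L=\max\{\ell,\ln(1/\delta)\},\qquad \eta=\frac{\epsilon\ln(eL/\ell)}{200L},$$

$$\gamma=\frac\ell\eta,\qquad \alpha=\frac{\epsilon}{32h\ell},\qquad \sigma=\max\Big\{2\gamma,\frac{4h\ell}\alpha\Big\},\qquad b=\Big\lceil \frac{5L}\epsilon\Big\rceil .$$

Note that $\eta\le1/200$.

**Theorem 2.** *For every domain and every score, FadeCut is $(\epsilon,\delta)$-DP. With probability at least $1-\beta$ it outputs a tree of slack*

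$$28\sigma=O\!\left(\frac{\ell L}{\epsilon\ln(eL/\ell)}+\frac{h^2\ell^2}{\epsilon}\right),$$

*together with the count of every block to within $\sigma$.*

FadeCut has two parts. A *curator* holds the data and answers requests. A deterministic *driver* sees only the replies and builds the tree. The leaves and their counts form the view.

### 5.2 Fading Tests

The driver makes two kinds of requests.

- A *test* is a set $A$ and a function $\psi$ on real tensors with $|\psi(Y)-\psi(Y')|\le\sum_{x\in A}|Y_x-Y'_x|$. Its reply is *wrong* if it is NO while $\psi(X)\ge\gamma$, or YES while $\psi(X)\le-\gamma$.
- A *measurement* of a set $A$ asks for an estimate of $F_A$.

Put $H^-=4\ell e^{2\eta b}$ and $H^+=4\ell e^{6\eta b}$. The weight $w(H)$ equals 1 for $H\le H^-$, equals 0 for $H\ge H^+$, and is linear in $\ln H$ in between. Multiplying $H$ by $e^{2\eta}$ changes $w(H)$ by at most $1/(2b)$.

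**Algorithm 1 (curator).** Every cell $x$ starts with exposure $H_x=0$. A record has the exposure of its cell.

1. On a test $(A,\psi)$, set $Y_x=w(H_x)X_x$ and $\pi=1/(1+e^{-\eta\psi(Y)})$. Reply YES with probability $\pi$. Whatever the reply, add $\pi$ to $H_x$ for all $x\in A$.
2. On a measurement of $A$, count the records of $A$ in each dyadic interval of ranks. Add independent discrete Laplace noise with parameter $\alpha$ to each count. Estimate $F_A(j)$ by summing at most $h$ of these counts, whose intervals partition $(j,r]$.
3. When the driver finishes, let $\varphi$ be the largest integer $s\ge0$ such that at least $s$ records have exposure at least $4\ell e^{2\eta s}$. Publish the transcript of replies if $\varphi+\mathrm{Lap}(2/\epsilon)\le2L/\epsilon$. Otherwise publish only $\bot$.

Nothing is published before step 3.

### 5.3 Cutting and Counting

**Algorithm 2 (driver).** Measure $\Omega$ to obtain $\tilde F_\Omega$. Starting from $\Omega$, process each block $B$ as follows.

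1. **Converge.** If $|B|=1$ or $\tilde F_B(0)\le13\sigma$, make $B$ a leaf.
2. **Cut.** For a cut $p$, a side $A$ and a score value $v$, let $\mathcal P(p,A,v)$ consist of the $y\in\mathcal P$ such that:
   - $y(0)\le(\tilde F_B(0)+\sigma)/2$;
   - $p$ has score $v$ when $A$ is described by $y$, and $B\setminus A$ by $\tilde F_B-y$ clipped to $[0,n]$.

   Go through the nonempty sets $\mathcal P(p,A,v)$ in decreasing order of $v$. Test $A$ with $\psi(Y)=\gamma-\mathrm{dist}(F_A,\mathcal P(p,A,v))$, where $F_A$ is computed from $Y$. At the first YES, cut at $p$. Call $A$ the *light* child and $B\setminus A$ the *heavy* child.
3. **Count.** Measure $A$ to obtain $\tilde F_A$. Estimate the heavy child by (4) below. Process both children.

**The clock.** A *spine* is a sequence $B_0\supset B_1\supset\cdots$, where $B_0$ is the root or a light child and $B_t$ is the heavy child of $B_{t-1}$. Write $A_t=B_{t-1}\setminus B_t$.

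The root has *tick* $c(\Omega)=nD$. A light child has tick $c(A)=D\min\{\tilde F_A(0),n\}$ if $\tilde F_A(0)>13\sigma$, and tick 1 otherwise. The clock of the spine is $W_t=c(A_1)+\dots+c(A_t)$, with $W_0=0$.

The *level* $\lambda_t$ is the largest $j$ such that $(W_{t-1},W_t]$ contains a multiple of $2^j$. Put $\lambda_0=\infty$. The *anchor* $a(t)$ is the last $s<t$ with $\lambda_s>\lambda_t$. The driver sets

$$\tilde F_{B_t}=\tilde F_{B_{a(t)}}-\text{(measurement of }B_{a(t)}\setminus B_t).\tag{4}$$

**Aborting.** The driver aborts immediately in any of these cases:

- It would enter step 2 for the $(nD+1)$-st time.
- It would enter step 2 at a block contained in $\ell$ light children, counting the block itself if it is light.
- Step 2 produces no YES.
- A clock exceeds $6c(B_0)$.

There are thus at most $T=2nD^2V$ tests. Exposures need to be stored only at occupied cells. The AE gain reads $y(0)$ and at most six further coordinates, so its distances can be computed by enumeration. FadeCut then uses polynomially many real arithmetic operations.

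### 5.4 Privacy Accounting

We first record a property of levels:

$(\ast)$ *Between two indices of equal level there is an index of higher level.*

Indeed, two intervals of level $j$ contain distinct odd multiples of $2^j$. Between these lies a multiple of $2^{j+1}$, which belongs to neither interval.

**Lemma 2.** *For every sequence of replies, each cell lies in at most $\ell$ sets that receive YES, and in at most $8\ell$ measured sets.*

*Proof.* The sets that receive YES are the light children, so the second abort rule gives the first claim.

The set measured in (4) at time $t$ contains $A_s$ exactly when $a(t)<s\le t$. In that case $\lambda_u\le\lambda_t$ for all $u\in[s,t]$. By $(\ast)$, different such times $t$ have different levels. These levels are at least $\lambda_s\ge\lfloor\log_2c(A_s)\rfloor$ and at most $\log_2(6c(B_0))$. So $A_s$ lies in at most $5+\log_2(c(B_0)/c(A_s))$ of these sets.

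Sum this bound over the nested light children that contain a given cell, omitting the last one if it overflowed its clock. Each of them is the top of the spine from which the next is cut. The logarithms therefore telescope, and the sum is at most $5\ell+\log_2(nD)$. Direct measurements of the root and of light children add at most $\ell+1$. ∎

**Lemma 3.** *FadeCut is $(\epsilon,\delta)$-DP.*

*Proof.* Let $X,X'$ differ by one record, in either direction, at the cell $z$. A prefix of replies determines the requests. It also determines the exposures, the weights and the current value of $\varphi$ for both inputs. Primes refer to $X'$.

Stop each transcript as soon as $\max(\varphi,\varphi')\ge b$, or at its end if that never happens. Fix a stopped transcript.

*Step 1: the two runs stay close.* Let $U$ be the set of cells whose exposure exceeds $H^-$ in either run just before the last test. At that moment $\varphi,\varphi'<b$. So each run has fewer than $b$ records with exposure above $H^-$, and

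$$\sum_{x\in U}\min(X_x,X'_x)\le2b .$$

Define

$$u_x=\mathbf 1[x=z]+\mathbf 1[x\in U]\,\frac{\min(X_x,X'_x)}{2b},\qquad\text{so that}\quad\sum_xu_x\le2 .$$

We claim that throughout the stopped transcript,

$$e^{-2\eta}H_x\le H'_x\le e^{2\eta}H_x\quad\text{for all }x.\tag{5}$$

This holds initially. Suppose it holds before a test. The two weights of a cell both equal 1 outside $U$, and they differ by at most $1/(2b)$ inside $U$. Hence $|Y_x-Y'_x|\le u_x$, and so $|\psi(Y)-\psi(Y')|\le2$. It follows that $\pi'/\pi\in[e^{-2\eta},e^{2\eta}]$, and adding $\pi$ and $\pi'$ to the exposures preserves (5).

*Step 2: the likelihood ratio.* For a test on $A$, put $\Delta=\sum_{x\in A}|Y_x-Y'_x|\le2$. The odds of YES in the two runs differ by a factor of at most $e^{\eta\Delta}$. Therefore

$$\frac\pi{\pi'}\le e^{\eta\Delta},\qquad\frac{1-\pi}{1-\pi'}\le1+(e^{\eta\Delta}-1)\pi\le e^{2\eta\Delta\pi}.$$

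We charge these exponents to cells. By Lemma 2, the YES replies charge cell $x$ at most $\eta\ell u_x$.

Once $H_x\ge e^{2\eta}H^+$, both weights of $x$ vanish by (5), and $x$ is charged nothing more. The tests that contain $x$ before then have total $\pi$ at most $e^{2\eta}H^++1$. So the NO replies charge $x$ at most $2\eta u_x(e^{2\eta}H^++1)$.

Put $\rho=eL/\ell$. Since $b\le6L/\epsilon$, we have $H^+\le4\ell\rho^{0.18}$. The total charge is at most

$$2\eta\ell+4\eta(e^{2\eta}H^++1)\le23\,\eta\ell\rho^{0.18}=\frac{23\epsilon}{200}\cdot\frac{e\ln\rho}{\rho^{0.82}}\le\frac\epsilon4 .$$

The last step uses $e\ln\rho\le\rho^{0.82}/0.82$.

The differing record changes $h$ dyadic counts in each of at most $8\ell$ measurements. This contributes at most $8\ell h\alpha=\epsilon/4$. Hence the stopped transcript has likelihood ratio at most $e^{\epsilon/2}$.

*Step 3: publication.* Suppose $s\ge1$ records of one input have exposure at least $4\ell e^{2\eta s}$. By (5), at least $s-1$ records of the other input have exposure at least $4\ell e^{2\eta(s-1)}$. Thus $|\varphi-\varphi'|\le1$ at the stopping time.

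If $\max(\varphi,\varphi')<b$, the transcript is complete. The probabilities of each publication decision then agree within a factor $e^{\epsilon/2}$.

Otherwise both values are at least $b-1\ge4L/\epsilon$, and they never decrease. Each run then outputs $\bot$ with probability at least $1-e^{-L}\ge1-\delta$.

In both cases, conditioned on the stopped transcript, every output event satisfies $\Pr[E]\le e^{\epsilon/2}\Pr'[E]+\delta$. Averaging over stopped transcripts and applying Step 2 completes the proof. ∎

### 5.5 Error Analysis

**Lemma 4.** *With probability at least $1-\beta$, no reply is wrong, the transcript is published, and every estimate $\tilde F_B$ is within $\sigma$ of $F_B$.*

*Proof.* Fix an occupied cell $x$. Let $N_x$ count the YES replies to tests that contain it. Since $e^{\pi/2}(1-\pi/2)\le1$, the process $e^{H_x/2}2^{-N_x}$ is a supermartingale. As $N_x\le\ell$, the final exposure satisfies

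$$\Pr[H_x\ge4\ell]\le2^\ell e^{-2\ell}\le e^{-\ell}.$$

Outside these at most $n$ events, $Y=X$ at every test and $\varphi=0$. Publication then fails with probability at most $e^{-\ell}$. Each reply is wrong with respect to $\psi(Y)$ with probability at most $e^{-\eta\gamma}=e^{-\ell}$.

The estimates need care, because anchors are chosen adaptively. By $(\ast)$, indices with the same anchor have different levels. Levels also increase strictly along the chain $t,a(t),a(a(t)),\dots$. So the set of finite levels on this chain identifies $t$ within its spine. It is a subset of $\{0,\dots,\lfloor\log_2(6nD)\rfloor\}$, and there are at most $12nD$ such subsets.

Number the at most $nD+1$ spines in order of creation. Draw one noise vector in advance for every spine number and every subset, using the empty set for $B_0$. Each vector is used at most once, and earlier replies determine which is used next. So this does not change the distribution of the run.

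The error of an estimate now comes from one of a fixed list of signed sums, each of at most $\ell$ noise vectors. Apply (2) to each of the fewer than $2r$ coordinates of each sum. An entry of an estimate combines at most $h$ coordinates, so its error is at most $4h\ell/\alpha\le\sigma$.

The total failure probability is at most $\big(n+1+T+24rnD(nD+1)\big)e^{-\ell}\le\beta$. ∎

*Proof of Theorem 2.* Privacy is Lemma 3. Assume the event of Lemma 4, and consider a block $B$ that reaches step 2. It has $S_B>12\sigma$.

*Cuts.* For a cut $q$, let $A_q$ be a side with at most $S_B/2$ records. Then $F_{A_q}\in\mathcal P(q,A_q,v_q)$ for some value $v_q$, which is a score of $q$ on vectors within $\sigma$ of the truth. This test receives YES if it is reached. So step 2 ends at some $(p,A,v)$ with $v\ge\max_qv_q$.

That YES is not wrong, so some $y\in\mathcal P(p,A,v)$ is within $2\gamma\le\sigma$ of $F_A$. The vector for the other side is then within $2\sigma$ of its profile. Hence $p$ is $2\sigma$-greedy. Moreover,

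$$S_A\le S_B/2+2\sigma\le\tfrac23S_B .$$

*No abort.* By the last inequality, $B$ lies in at most $\log_{3/2}n<\ell$ light children. Blocks that reach step 2 are nonempty and have depth less than $D$, so there are at most $nD$ of them.

A light child with $\tilde F_A(0)>13\sigma$ has $DS_A/2\le c(A)\le2DS_A$. Therefore

$$W_t\le D+2DS_{B_0}\le3DS_{B_0}\le6c(B_0).$$

*Leaves.* A leaf is a single cell or holds at most $14\sigma$ records. Its AE is at most $28\sigma$. ∎

## 6 Evaluation

We evaluate FadeCut against all private algorithms, with no limit on their running time.

**Theorem 3.** *Let $d$ be large, $d/\epsilon\le n\le2^{d/8}$ and $0\le\delta\le\epsilon/d$. Put $\Lambda=\min\{d,\ln(\epsilon/\delta)\}$. Suppose an $(\epsilon,\delta)$-DP algorithm attains slack $\tau$ for the AE gain, with probability at least $1/2$, on every 0/1 tensor on $\{0,1\}^d$ with at most $n$ records. Then*

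$$\tau=\Omega\!\left(\frac{\Lambda\ln d}{\epsilon\ln(e\Lambda/\ln d)}\right).$$

### 6.1 Setup

**Datasets.** Fix a group size $g$ and a multiple $M$ of $g$. Let $m$ be the largest multiple of 4 with $2^{d-m}\ge2M$, so that $2^{d-m}<32M$. Call the first $m$ attributes *columns*. The remaining attributes keep the records distinct.

Let $\mathcal S$ be a family of nonempty sets of columns, any two of which are nested or disjoint. Assume that it covers at most $m/2$ columns. The tensor $X_{\mathcal S}$ contains:

- a *base* record $(0^m,u)$ for every $u\in\{0,1\}^{d-m}$;
- for each $R\in\mathcal S$, a *group* of $g$ records $(\mathbf 1_R,u)$, using the first $g$ strings $u$.

All our choices below use at most $n$ records, which implies $m\ge7d/8$. Call a maximal set of $\mathcal S$ *loaded* if each of its columns lies in $M/g$ sets of $\mathcal S$.

**Reading the tree.** Follow the output tree toward the cell $0^d$. If the first $m/2$ cuts exist and are all columns, let $I$ be their set. Otherwise let $I=\{1,\dots,m/2\}$. The set $I$ is $(\epsilon,\delta)$-DP by post-processing.

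**Lemma 5.** *If the tree has slack $\tau<M/4$ on $X_{\mathcal S}$, then $I$ misses every loaded set.*

*Proof.* Suppose the path has made fewer than $m/2$ cuts, all on columns. The current block $B$ contains the base and has $|B|\ge2n$. Hence

$$\mathrm{AE}(B)=2S_B(1-S_B/|B|)\ge2M>\tau,$$

and $B$ must be cut.

An uncovered column is still available, and its 1-side is empty. By Lemma 1, the next cut has a side with fewer than $M$ records. The base puts at least $M$ records on both sides of each non-column, and on the 0-side of each column. So the next cut is a column whose 1-side has fewer than $M$ records. By induction, this holds for the first $m/2$ cuts.

Suppose that one of these columns belongs to a loaded set $R$, and take the first such column. It lies in $M/g$ sets, all contained in $R$. No earlier cut has removed any of their groups. So its 1-side holds $M$ records, a contradiction. ∎

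### 6.2 Optimality

*Proof of Theorem 3.* We construct a random family $\mathcal S$ such that $I$ meets a loaded set with probability greater than $1/2$. Lemma 5 then forces $\tau\ge M/4$. Throughout, $\Lambda\ge\ln d$ and $\delta\le\epsilon e^{-\Lambda}$.

**Case 1: $\Lambda\le d^{1/8}$.** Set

$$g=\Big\lfloor\frac\Lambda{4\epsilon}\Big\rfloor,\quad k=\Big\lceil\frac{4\Lambda}{\ln d}\Big\rceil,\quad s=\Big\lfloor\frac{\ln d}{4\ln k}\Big\rfloor,\quad N=\lceil\sqrt d\,\rceil,\quad M=(s+1)g .$$

A *tower* of height 0 is a single set of $\lceil4\Lambda\rceil$ columns. A tower of height $j+1$ consists of $k$ disjoint towers of height $j$, together with the union of their columns. The largest set of a tower is its *top*.

Take $N$ towers of each height $0,\dots,s$, all disjoint. Permute the $m$ columns uniformly at random to obtain $\mathcal S$. Since $k^s\le d^{1/4}$, this family covers $O(d^{7/8})\le m/4$ columns. The tensor has $O(d^{7/8}/\epsilon)\le n$ records. The tops of the towers of height $s$ are loaded.

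Let $R$ be the top of one of these $(s+1)N$ towers, and let $j$ be its height. Let $E_R$ be the event that $I$ misses $R$ and, if $j\ge1$, meets the tops of all $N$ original towers of height $j-1$.

Delete only the group of $R$, and call the resulting tensor $X^-$. We claim that $E_R$ has probability at most $e^{-\Lambda}$ when the algorithm runs on $X^-$. The probability includes the random permutation. Conditioned on $X^-$, the output is independent of $R$.

*If $j=0$:* Given $X^-$, the set $R$ is a uniform $\lceil4\Lambda\rceil$-subset of the uncovered columns. The set $I$ contains at least $m/4$ of these columns. So it misses $R$ with probability at most $(3/4)^{4\Lambda}\le e^{-\Lambda}$.

*If $j\ge1$:* The tensor $X^-$ has $N+k$ maximal towers of height $j-1$. They are isomorphic, so by symmetry the $k$ towers inside $R$ form a uniform $k$-subset of them. The event $E_R$ says that these are exactly the towers among the $N+k$ that $I$ misses. Since $k\le d^{1/4}$, its probability is at most

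$$\binom{N+k}{k}^{-1}\le(k/N)^k\le d^{-k/4}\le e^{-\Lambda}.$$

This proves the claim. Now apply (1) for each permutation and average. On $X_{\mathcal S}$ we obtain

$$\Pr[E_R]\le e^{\Lambda/4}\big(e^{-\Lambda}+g\delta\big)\le(1+\Lambda/4)\,e^{-3\Lambda/4}.$$

If $I$ misses any of the $(s+1)N$ tops, then $E_R$ occurs for a missed top $R$ of least height. We have $s+1\le\Lambda$ and $N\le2e^{\Lambda/2}$. So $I$ misses some top with probability $O(\Lambda^2e^{-\Lambda/4})$, which is less than $1/2$ for large $d$. Therefore

$$\tau\ge\frac{(s+1)g}4=\Omega\Big(\frac{\Lambda\ln d}{\epsilon\ln k}\Big),$$

and $\ln k=O(\ln(e\Lambda/\ln d))$.

**Case 2: $\Lambda>d^{1/8}$.** Here ordinary packing suffices. Take $M=g=\lfloor\Lambda/(40\epsilon)\rfloor$, and let $\mathcal S$ consist of one uniform set $R$ of $m/2$ columns. There are fewer than $33g\le n$ records.

The set $I$ misses $R$ only if it is the complement of $R$. Deleting the group and applying (1) bounds the probability of this by

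$$e^{\Lambda/40}\Big(\tbinom m{m/2}^{-1}+\Lambda e^{-\Lambda}\Big)<\tfrac12 .$$

So $\tau=\Omega(\Lambda/\epsilon)$. This is the claimed bound, because now $\ln(e\Lambda/\ln d)=\Theta(\ln d)$. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $r=h=1$, $D=d$ and $\beta=1/2$. Then $\ell=\Theta(\ln d)$ and $L=\Theta(\ln(1/\delta))$. The first term of the bound dominates, because $\ln(eL/\ell)\le L/\ell$.

For the lower bound, $\delta\le1/n\le\epsilon/d$, so Theorem 3 applies. Since $\Lambda\ge\ln d$ and $\ln(1/\epsilon)=O(\ln d)$, we have $\Lambda=\Theta(\ln(1/\delta))$. The two bounds therefore agree up to constants. ∎

**The tests are also optimal.** The lower bound applies to the test margin $\gamma$ itself, even if each cell receives at most one YES. Test the columns in order with $\psi=\gamma-S_A$, where $A$ is the 1-side of the column minus all earlier YES sets. If no reply is wrong, every uncovered column receives YES. When $2\gamma\le M$, the first $m/2$ YES columns miss every loaded set, as in Lemma 5. The proof above therefore gives $\gamma>M/2$ for any private curator that answers all these tests correctly with probability at least $1/2$.

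## 7 Conclusion

We asked how closely a private algorithm can follow greedy recursive bisection. For distinct records over binary attributes, we determined the answer up to constants for $e^{-d}\le\delta\le1/n$. The optimal slack is $\Theta(\log^2d/\epsilon)$ for inverse polynomial $\delta$. It becomes $\Theta(\log(1/\delta)/\epsilon)$ once $\log(1/\delta)\ge d^{\Omega(1)}$. Under pure DP, which HDPView uses, Theorem 3 gives $\Omega(d/\epsilon)$, so no replacement for random cut has polylogarithmic slack there.

Our constants are not tuned for practice. Slack measures fidelity to the greedy rule, and it does not bound the error of range queries. We have not shown that the factor $h^2$ for repeated records is needed, or that slack $O(d/\epsilon)$ is attainable at $\delta=0$.
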